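# Sharp Ekeland points and the convexity of quasi-Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tammer and Zălinescu proved a vector Ekeland principle with perturbation $d(x,x')H$ for image spaces that need not be locally convex. We determine how far its minimality assertion can be strengthened when the image space $Y$ is quasi-Banach, the ordering cone $K$ is closed and convex, and $H\subset K$ is bounded and convex with $0\notin\operatorname{cl}(H+K)$. Let $0<p\le1$. If $Y$ is $p$-normable, every quasi bounded multifunction with nonempty closed epigraph on a complete metric space has a point at which minimality holds with a margin $c\min\{1,d\}^{1/p}$. If $Y$ is not $p$-normable, then for some pointed $K$ and some singleton $H$ the generic continuous curve $[0,1]\to Y$ has no such point. We prove this for general gauges, and give an exact criterion for a fixed pair $(K,H)$ and bounded $K$-lower semicontinuous functions. For these functions a linear margin is always available exactly when a positive continuous linear functional separates $H$ strongly from $0$. For the positive cone and $H=\{\mathbf 1\}$, the best margin for small $d$ is of order $d^{1/p}$ in $L^p[0,1]$ and $d/\log(e/d)$ in weak $L^1$.

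**Key words.** Ekeland's variational principle, minimal points in product spaces, sharp efficiency, quasi-Banach space, scalarization

**Mathematics subject classification.** 49J53, 46A16, 90C29

## 1 Introduction

In vector forms of Ekeland's variational principle (EVP, see [6]) the objective is perturbed by $d(x,x')k^0$, with $k^0$ in the ordering cone $K$, or by $d(x,x')H$, with $H\subset K$ convex (see [5]). Tammer and Zălinescu gave two minimal point theorems for the second perturbation. The first, [14, Cor. 2], requires a continuous linear functional $z^*$, nonnegative on $K$, with $\inf z^*(H)>0$; this is their condition (F3). The second, [14, Th. 4], follows Bao and Mordukhovich [3] in using no functional, and applies even to spaces with trivial dual.

Both theorems produce a point $(\bar x,\bar y)$ of a set $A\subset X\times Y$ such that
$$\bar y-y\notin d(x,\bar x)H+K\qquad\text{for all }(x,y)\in A\text{ with }x\ne\bar x. \tag{1}$$
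We ask by what margin (1) can be made to hold, that is, how large the distance from $\bar y-y$ to $d(x,\bar x)H+K$ can be made. The margin measures the perturbations of the objective under which $\bar x$ remains an Ekeland point. Sharpness of this kind was established by Bednarczuk and Przybyła [4] in Banach spaces ordered by cones with interior points.

Our main result, Theorem 4, says that the margins available for all cones in a quasi-Banach space correspond exactly to the degree of convexity of the space. Theorem 2 treats a fixed cone. It implies that (F3), although not needed for (1), is necessary if a linear margin is to be guaranteed.

Throughout, $(X,d)$ is a nonempty complete metric space and $Y$ is a real quasi-Banach space with closed unit ball $B$. By the Aoki–Rolewicz theorem (see [11]) we may assume that, for some $r\in(0,1]$,
$$\|y+y'\|^r\le\|y\|^r+\|y'\|^r\qquad\forall y,y'\in Y.$$
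Such a quasi-norm is called an $r$-norm, and $Y$ is *$p$-normable* if it has an equivalent $p$-norm.

The pair $(K,H)$ is *admissible* if $K\subset Y$ is a closed convex cone, $H\subset K$ is nonempty, bounded and convex, and $\rho:=\operatorname{dist}(0,H+K)>0$. We write $K^+$ for the dual cone. A set is *quasi bounded* if it lies in $RB+K$ for some $R>0$. Put $\mu:=\sup_{h\in H}\|h\|$ and
$$g(y,t):=\operatorname{dist}(y,tH+K)\qquad(y\in Y,\ t\ge0).$$
The function $g$ is continuous, because $|g(y,t)^r-g(y',t')^r|\le\|y-y'\|^r+(\mu|t-t'|)^r$. Moreover,
$$g(y+k,t)\le g(y,t')\qquad\text{for }k\in K,\ 0\le t\le t'. \tag{2}$$

A *gauge* is a function $\psi:[0,\infty)\to[0,\infty)$ such that

(G1) $\psi$ is nondecreasing, $\psi(s)>0$ for $s>0$, and $\lim_{s\downarrow0}\psi(s)=\psi(0)=0$;

(G2) $\psi(as)\le a\psi(s)$ for all $a\ge1$ and $s\ge0$.

Gauges are continuous. We fix a gauge $\psi$. The point $(\bar x,\bar y)\in A$ is a *$\psi$-sharp point* of $A$ if there is $c>0$ such that
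$$\psi\big(g(\bar y-y,d(x,\bar x))\big)\ge c\min\{1,d(x,\bar x)\}\qquad\forall(x,y)\in A. \tag{3}$$
Clearly (3) implies (1). The sharp points of a function are those of its graph. For $\psi(s)=s^p$ with $0<p\le1$, condition (3) asks for a margin $c'\min\{1,d\}^{1/p}$, and we speak of sharp points *of order $1/p$*.

The *cost* of a finite family $(u_i)\subset Y$ is $\sum_i\psi(\|u_i\|)$. We call $Y$ *$\psi$-convex* if

(C) for every $\varepsilon>0$ there is $\delta>0$ such that $\|\sum_iu_i\|\le\varepsilon$ for every finite family of cost at most $\delta$.

By (G2) it is enough to check (C) for $\varepsilon=1$. For $\psi(s)=s^p$ it means that $\|\sum u_i\|^p\le C\sum\|u_i\|^p$ for some constant $C$, which is equivalent to $p$-normability. Conditions of this kind belong to Turpin's theory of galbs [15]. By (G2), neither $\psi$-sharpness nor $\psi$-convexity changes under an equivalent quasi-norm.

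## 2 Sharp minimal points in product spaces

We start with the positive result.

**Theorem 1** *Assume that $Y$ is $\psi$-convex and $(K,H)$ is admissible. Let $A\subset X\times Y$ be such that $\operatorname{Pr}_Y(A)$ is quasi bounded and the epigraph $E:=\{(x,y+k)\mid(x,y)\in A,\ k\in K\}$ is closed. Then for every $(x_0,y_0)\in A$ and $\varepsilon>0$ there is a $\psi$-sharp point $(\bar x,\bar y)$ of $A$ with*
$$g(y_0-\bar y,d(x_0,\bar x))\le\varepsilon. \tag{4}$$

Proof. We may assume $\varepsilon\le1$. Take $\delta$ from (C) and $R>0$ with $y_0-\operatorname{Pr}_Y(E)\subset RB-K$. Fix $L>(R^r+1)^{1/r}/\rho$ and set $c:=\delta/(L+1)$.

A *step* from $(x,y)\in E$ to $(x',y')\in E$, of length $t:=d(x,x')$, is a representation
$$y'=y-th+u,\qquad h\in H,\quad\psi(\|u\|)\le c\min\{1,t\}.$$
We call $u$ its error. A *path* is a finite, possibly empty, sequence of consecutive steps, and its length is the sum of their lengths.

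We claim that every path from $z_0:=(x_0,y_0)$ has length less than $L$. Otherwise, stop a path at the first step at which its length $T$ is at least $L$. Its errors $u_i$ have cost at most $c(L+1)=\delta$, so $\|\sum u_i\|\le1$. Since $H$ is convex, its end point $(x,y)$ satisfies
$$y_0-y+\sum u_i\in TH. \tag{5}$$
Hence $b+\sum u_i\in TH+K$ for some $b\in RB$. This gives $T\rho\le(R^r+1)^{1/r}$, contrary to the choice of $L$.

Consequently the errors of any path from $z_0$ have cost at most $\delta$. By (5), (2) and $d(x_0,x)\le T$, its end point satisfies
$$g(y_0-y,d(x_0,x))\le\varepsilon. \tag{6}$$

Let $\ell(z)$ be the supremum of the lengths of the paths from $z$. Given $z_n$, let $z_{n+1}=(x_{n+1},y_{n+1})$ be the end of a path from $z_n$ of length at least $\ell(z_n)/2$. Then $\ell(z_{n+1})\le\ell(z_n)/2$, so $\ell(z_n)\to0$.

The steps of all these paths together satisfy $\sum t_i\le L$ and $\sum\psi(\|u_i\|)\le\delta$. Thus $(x_n)$ is Cauchy. The series $\sum t_ih_i$ converges because $H$ is bounded and convex, and $\sum u_i$ converges by (C). Therefore $(z_n)$ converges to some $(\bar x,\hat y)\in E$, which also satisfies (6).

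Suppose that (3), with $\hat y$ in place of $\bar y$, fails at some $(x,y)\in A$. Then $x\ne\bar x$. Put $d_n:=d(x,x_n)$. By continuity, $\psi(g(y_n-y,d_n))<c\min\{1,d_n\}$ for large $n$. For such $n$ there is a step of length $d_n$ from $z_n$ to a point $(x,y+k)$ with $k\in K$. Hence $\ell(z_n)\ge d_n\to d(x,\bar x)>0$, a contradiction.

Finally, choose $\bar y\in\hat y-K$ with $(\bar x,\bar y)\in A$. By (2), both (3) and (4) persist when $\hat y$ is replaced by $\bar y$. □

The selection of $(z_n)$ is the usual one, as in the proof of [14, Th. 4], applied here to paths with errors. Taking $\psi(s)=s^r$ shows that sharp points of some finite order exist in every quasi-Banach space under the hypotheses of Theorem 1.

**Remark 1** Theorem 1 differs from [14, Th. 4] in the tolerance $\varepsilon$ and in the closedness hypothesis. Both differences are forced already for $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $\psi(s)=s$.

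(a) Let $X=\{0,1,2,\dots\}$ with the discrete metric, $H=\{(0,1)\}$, $f(0)=0$ and $f(n)=(1/n,-1)$ for $n\ge1$. Then $g(f(0)-f(n),1)=1/n$. For $x_0=0$, only $\bar x=0$ satisfies (4) with $\varepsilon=0$, and this point is not sharp.

(b) Let $H=\{(1,0)\}$ and let $S$ be a strictly increasing singular function on $[0,1]$. Choose an injection $\sigma$ of $[0,1]$ into $\{s\in(0,1)\mid S'(s)=0\}$ whose graph is dense in $[0,1]^2$, and put $f:=(\sigma,-S\circ\sigma)$. The values of $f$ at distinct points are incomparable, so its graph satisfies the monotone closedness condition (H2) of [14]. Given $\bar x$ and small $t>0$, there is $x$ with $t/2<|x-\bar x|<t$ and $t<\sigma(\bar x)-\sigma(x)<2t$. The margin at $x$ is at most $S(\sigma(\bar x))-S(\sigma(x))=o(t)$. Hence no point is sharp.

**Remark 2** Let $Y=L^p[0,1]$ with $p<1$, $K=L^p_+$, $H=\{\mathbf 1\}$ and $X=\mathbb R/\mathbb Z$. Let $f(x)(s)$ be the fractional part of $s-x$. For $0<t\le1/2$ we have
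$$f(x)-f(x+t)=t\mathbf 1-\mathbf 1_{[x,x+t)},$$
so the margin is at most $t^{1/p}$. Thus the order $1/p$ cannot be improved in $L^p$. This example adapts Rolewicz's curve $x\mapsto\mathbf 1_{[0,x]}$, whose derivative is zero (see [10]). The next two sections locate the obstruction in an arbitrary quasi-Banach space.

## 3 A dichotomy for a fixed cone

Let $(K,H)$ be admissible. A *chain* consists of points $y_0,\dots,y_n\in Y$ and links
$$y_i=y_{i-1}+u_i-w_i,\qquad w_i\in a_iH+K,\quad0\le a_i\le1\qquad(1\le i\le n).$$
Its *length* is $\sum a_i$, its *radius* is $\max\|y_i\|$, and its *cost* is the cost of its errors $(u_i)$. A *loop* is a chain of length $1$ with $y_n=y_0$. Set
$$\kappa=\kappa_\psi(K,H):=\inf\{\text{costs of loops of radius at most }1\}.$$

For a positive integer $m$, we *shrink* a loop by $m$ by dividing all $y_i,u_i,w_i,a_i$ by $m$ and traversing the result $m$ times. This divides the radius by $m$ and multiplies the cost by at most $m$. In particular, the condition $\kappa>0$ is unchanged under an equivalent quasi-norm.

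A function $f:X\to Y$ is *$K$-lower semicontinuous* ($K$-l.s.c.) if $\operatorname{dist}(f(x')-f(x),K)\to0$ as $x'\to x$, for every $x\in X$.

**Theorem 2** *Assume that $(K,H)$ is admissible.*

(a) *If $\kappa>0$, then for every $R>0$ there are $\Lambda>0$ and a bounded function $\varphi:RB\to\mathbb R$ such that*
$$\varphi(y')+\min\{1,t\}\le\varphi(y)+\Lambda\psi(g(y-y',t))\qquad\forall y,y'\in RB,\ t\ge0. \tag{7}$$
*Moreover, every bounded $K$-l.s.c. function $f:X\to Y$ has a $\psi$-sharp point.*

(b) *If $\kappa=0$, then every $f$ in a dense $G_\delta$ subset of $C([0,1],Y)$ satisfies*
$$\liminf_{x\to\bar x}\frac{\psi\big(g(f(\bar x)-f(x),\lambda|x-\bar x|)\big)}{|x-\bar x|}=0\qquad\forall\bar x\in[0,1],\ \forall\lambda>0. \tag{8}$$
*Such an $f$ has no $\psi$-sharp point for any of the pairs $(K,\lambda H)$.*

For part (b) we use the following lemma.

**Lemma 3** *Assume that $\kappa=0$. Let $j$ be a positive integer and $\eta\in(0,1)$. Then there is a nonempty compact path connected set $S\subset\eta B$ with the following property: for every $y\in S$ there are $y'\in S$ and $t\in(0,\eta/2]$ such that $\psi(g(y-y',jt))\le t/j$.*

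Proof. Let $0<\theta<1/(j(j+1))$. Since $\kappa=0$, shrinking provides a loop whose radius and cost are both at most $\theta$. Write $w_i=a_ih_i+k_i$ with $h_i\in H$ and $k_i\in K$, and put
$$t_i:=j\psi(\|u_i\|)+\theta/n,\qquad\sigma:=j\sum_it_i\le j(j+1)\theta<1,\qquad\bar h:=\sum_ia_ih_i\in H.$$
We redistribute a small part of the descent by setting
$$w_i':=(1-\sigma)a_ih_i+k_i+jt_i\bar h\in jt_iH+K,\qquad y_i':=y_0+\sum_{l\le i}(u_l-w_l').$$
Then $\sum w_i'=\sum w_i$, so $y_n'=y_0'$. Also
$$y_i'-y_i=\sigma\sum_{l\le i}a_lh_l-\Big(j\sum_{l\le i}t_l\Big)\bar h,$$
whence $\|y_i'-y_i\|\le2^{1/r}\sigma\mu$.

Let $S$ be the closed polygon with successive vertices $y_0',\ y_0'+u_1,\ y_1',\ y_1'+u_2,\dots,y_n'$. Since $\psi(\|u_i\|)\le\theta$, the vertices tend to $0$ uniformly as $\theta\to0$. So for small $\theta$ we have $S\subset\eta B$ and $t_i\le\eta/2$ for all $i$.

With indices taken modulo $n$, each $y\in S$ has the form $y_{i-1}'+su_i$ or $y_{i-1}'+sw_{i-1}'$, where $s\in[0,1]$. Correspondingly,
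$$y-y_i'=w_i'-(1-s)u_i\qquad\text{or}\qquad y-y_i'=w_i'+sw_{i-1}'-u_i.$$
In both cases $g(y-y_i',jt_i)\le\|u_i\|$. As $\psi(\|u_i\|)\le t_i/j$, we can take $y':=y_i'$ and $t:=t_i$. □

Proof of Theorem 2. (a) Choose $L\ge\max\{1,R\}$ with $\psi(2^{1/r}R/L)\le\kappa/2$. Consider a chain in $RB$ of length $T\ge L$. Close it by a link with $a=0$, $w=0$ and $u=y_0-y_n$, and divide all data by $T$. We obtain a loop of radius at most $1$ whose cost exceeds that of the chain by at most $\kappa/2$. Hence the chain has cost at least $\kappa/2$.

An arbitrary chain in $RB$, of length $T$ and cost $\gamma$, splits into $q$ pieces with lengths in $[L,L+1]$ and a remainder of length less than $L$. By the preceding paragraph, $q\le2\gamma/\kappa$. Therefore $T-\Lambda\gamma\le L$, where $\Lambda:=2(L+1)/\kappa$.

Let $\varphi(y)$ be the supremum of $T-\Lambda\gamma$ over all chains in $RB$ starting at $y$, including the chain with no links. Then $0\le\varphi\le L$. Given $w\in tH+K$, we can precede any chain from $y'$ by the link from $y$ to $y'$ with this $w$ and with $a=\min\{1,t\}$. Thus
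$$\varphi(y)\ge\varphi(y')+\min\{1,t\}-\Lambda\psi(\|y-y'-w\|).$$
Optimizing over $w$ gives (7).

Now let $f:X\to RB$ be $K$-l.s.c. By (7) with $t=0$, the bounded function $\varphi\circ f$ is lower semicontinuous. The scalar EVP for the complete metric $\frac12\min\{1,d\}$ yields $\bar x$ with
$$\varphi(f(\bar x))\le\varphi(f(x))+\tfrac12\min\{1,d(x,\bar x)\}\qquad\forall x\in X.$$
Combining this with (7) for $y=f(\bar x)$, $y'=f(x)$ and $t=d(x,\bar x)$, we get (3) with $c=1/(2\Lambda)$.

(b) Fix a positive integer $j$. Say that $(x',y')\in[0,1]\times Y$ is a *partner* of $(x,y)\in[0,1]\times Y$ if
$$0<|x-x'|<1/j\qquad\text{and}\qquad\psi\big(g(y-y',j|x-x'|)\big)<2|x-x'|/j.$$
This is an open relation. Let $G_j$ be the set of those $f\in C([0,1],Y)$ for which each point of the graph has a partner on the graph. By the compactness of $[0,1]$, the set $G_j$ is open.

To prove that $G_j$ is dense, take $f_0\in C([0,1],Y)$ and $0<\eta<1/j$. With $S$ from Lemma 3, define
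$$Z:=\{(x,\xi,y)\in[0,1]^2\times S\mid|x-\xi|\le\eta\},\qquad\Phi(x,\xi,y):=(x,f_0(\xi)+y).$$
Let $z=(x,\xi,y)\in Z$, and take $y'$ and $t$ from the lemma. The interval $[0,1]\cap[\xi-\eta,\xi+\eta]$ contains $x$ and has length at least $\eta\ge2t$. So it contains a point $x'$ with $|x-x'|=t$. Then $\Phi(x',\xi,y')$ is a partner of $\Phi(z)$.

The relation is open and $Z$ is compact. Hence there are nonempty relatively open sets $V_1,\dots,V_m\subset Z$ such that, for each $z\in Z$, some $\Phi(V_l)$ consists entirely of partners of $\Phi(z)$. Pick $(x_l,\xi_l,y_l)\in V_l$ with the $x_l$ distinct. This is possible because the first coordinate of a point of $Z$ can be moved within a nondegenerate interval.

The set $\{(x,\xi)\in[0,1]^2\mid|x-\xi|\le\eta\}$ is convex and $S$ is path connected. So there is a continuous curve $x\mapsto(x,\xi(x),y(x))\in Z$, defined on $[0,1]$, through the chosen points. The function
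$$f(x):=f_0(\xi(x))+y(x)$$
belongs to $G_j$, and it tends uniformly to $f_0$ as $\eta\to0$.

By Baire's theorem $\bigcap_jG_j$ is a dense $G_\delta$ set. Its elements satisfy (8), by (2) applied for $j\ge\lambda$. □

**Remark 3** Inequality (7) is a quantitative form of the scalarization condition (F4) of [14, Th. 8]. It implies that $\varphi$ is $K$-monotone and that $|\varphi(y)-\varphi(y')|\le\Lambda\psi(\|y-y'\|)$. So if all continuous curves have $\psi$-sharp points, then on every ball there is a scalarization with modulus of continuity $O(\psi)$.

## 4 Spaces in which all cones admit sharp points

We now come to the main result.

**Theorem 4** *For a quasi-Banach space $Y$ and a gauge $\psi$ the following are equivalent:*

(i) *$Y$ is $\psi$-convex;*

(ii) *for every admissible pair $(K,H)$ and every complete metric space $X$, each nonempty $A\subset X\times Y$ with closed epigraph and quasi bounded $\operatorname{Pr}_Y(A)$ has a $\psi$-sharp point;*

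(iii) *for every pointed closed convex cone $K\subset Y$ and every $k^0\in K\setminus\{0\}$, each continuous $f:[0,1]\to Y$ has a $\psi$-sharp point for the pair $(K,\{k^0\})$.*

*If these conditions fail, there are $K$ and $k^0$ as in* (iii) *with $\kappa_\psi(K,\{k^0\})=0$. For this pair, (8) holds on a dense $G_\delta$ subset of $C([0,1],Y)$.*

Proof. Theorem 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Assume that $Y$ is not $\psi$-convex. By Theorem 2(b), it suffices to construct $K$ and $k^0$ with $\kappa_\psi(K,\{k^0\})=0$.

*Step 1: loops define a vector topology.* For $v\in Y$, a *$v$-loop* is a sequence $y_0,\dots,y_n=y_0$ with
$$y_i=y_{i-1}+u_i-a_iv,\qquad a_i\ge0,\quad\sum a_i=1.$$
Radius, cost and shrinking have the same meaning as before. Let $N(v)$ be the infimum of the costs of the $v$-loops of radius at most $1$. For every admissible pair,
$$\kappa_\psi(K,H)\le N(v)\qquad\forall v\in H+K. \tag{9}$$
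The loop with $y_0=y_1=0$ shows that $N(v)\le\psi(\|v\|)$. Multiplying the points and errors of a loop by $\alpha$ shows that $N(\alpha v)\le N(v)$ for $|\alpha|\le1$. We claim that, with $m:=\lceil6^{1/r}\rceil$,
$$N(v+v')\le m\,(N(v)+N(v'))\qquad\text{whenever }N(v),N(v')<\psi(1). \tag{10}$$

Take a $v$-loop and a $v'$-loop, each of radius at most $1$ and cost less than $\psi(1)$. Their errors lie in $B$. Split every link into a jump from $y_{i-1}$ to $y_{i-1}+u_i$, with coefficient $0$, and a slide from $y_{i-1}+u_i$ to $y_i$, with error $0$. We may subdivide the slides and insert links with $a=0$, $u=0$. These operations preserve the cost, and all resulting points satisfy $\|y\|^r\le3$.

In this way we arrange that the two loops have the same sequence of coefficients and that, at each index, at most one of the two errors is nonzero. Their sum is then a $(v+v')$-loop of radius at most $6^{1/r}$, whose cost is the sum of the two costs. Shrinking by $m$ proves (10).

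It follows that the sets $W_\varepsilon:=\{v\mid N(v)<\varepsilon\}$, $\varepsilon>0$, form a base of neighborhoods of $0$ for a vector topology $\tau$ on $Y$, weaker than the original one.

*Step 2: $B$ is not a $\tau$-neighborhood of $0$.* Let $\delta>0$. Since (C) fails, some family $(u_i)$ of cost at most $\delta$ has $\|\sum u_i\|>1$. Truncate it at a partial sum of largest norm, and divide by that norm. The cost does not increase, all partial sums now lie in $B$, and the total sum $v$ has norm $1$.

Follow the partial sums from $0$ to $v$ with coefficients $0$, and return to $0$ with coefficient $1$ and error $0$. This is a $v$-loop, so $N(v)\le\delta$. Hence there are unit vectors $v_n$ tending to $0$ in $\tau$. The vectors $2v_n$ also tend to $0$ in $\tau$, and they lie outside $B$.

*Step 3: the non-Hausdorff case.* If $\tau$ is not Hausdorff, there is $k^0\ne0$ with $N(k^0)=0$. By (9), the ray $K:=\mathbb R_+k^0$ has the required property. From now on let $\tau$ be Hausdorff.

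*Step 4: selection of a sequence.* Here we adapt Kalton's method [9]. Let $D$ be the $\tau$-closure of $B$.

We first show that $D$ is not a $\tau$-neighborhood of $0$. Suppose it is, and let $v\in D$. Since $2^{-n}D$ is the $\tau$-closure of $2^{-n}B$, we can choose $b_0,b_1,\ldots\in B$ inductively so that
$$v-\sum_{i=0}^n2^{-i}b_i\in2^{-n-1}D\cap W_{1/(n+1)}.$$
The series $\sum2^{-i}b_i$ converges in $Y$, and its sum is $v$ because $\tau$ is Hausdorff. Thus $D\subset(1-2^{-r})^{-1/r}B$, contrary to Step 2.

Let $\|\cdot\|_D$ be the Minkowski functional of $D$. The set $D$ is absolutely $r$-convex, $\tau$-closed and $\tau$-bounded. Hence $\|\cdot\|_D$ is a $\tau$-lower semicontinuous $r$-norm, and $\|\cdot\|_D\le\|\cdot\|$.

Every balanced $\tau$-open neighborhood $W$ of $0$ contains a point outside $D$, and therefore a point with $\|v\|_D=1$. So the $\tau$-open set $\{v\in W\mid\|v\|_D>1/2\}$ meets $D$, and hence meets $B$. We obtain a sequence $(c_n)\subset B$ that tends to $0$ in $\tau$ and satisfies $\|c_n\|_D>1/2$.

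Let $M\subset Y$ be a finite dimensional subspace and $\theta\in(0,1)$. Then for all large $n$,
$$\|y+\alpha c_n\|_D\ge\theta\|y\|_D\qquad\forall y\in M,\ \alpha\in\mathbb R. \tag{11}$$
Otherwise, along a subsequence, there are $y_n\in M$ and $\alpha_n\in\mathbb R$ with $\|y_n\|_D=1$ and $\|y_n+\alpha_nc_n\|_D<\theta$. The $\alpha_n$ are bounded, and we may assume that $y_n\to y\in M$ with $\|y\|_D=1$. Then $y_n+\alpha_nc_n\to y$ in $\tau$, and lower semicontinuity gives $1\le\theta$, a contradiction.

Apply (11) successively, with numbers $\theta_i$ whose product is at least $1/2$. We can select $e_0,e_1,\dots$ among the $c_n$ so that
$$N(2^{i+1}e_i)<\frac1{i+1},\qquad\Big\|\sum_{i\le l}\alpha_ie_i\Big\|_D\le2\Big\|\sum_{i\le n}\alpha_ie_i\Big\|_D\quad(l\le n,\ \alpha_i\in\mathbb R). \tag{12}$$

*Step 5: the cone.* Let $Y_0$ be the closed linear span of $(e_i)$ in the original topology. By (12), the coefficient functionals $e_i^*$ extend to $Y_0$ and satisfy $|e_i^*(y)|\le2^{2+1/r}\|y\|$. The maps $P_l:=\sum_{i\le l}e_i^*(\cdot)e_i$ satisfy $\|P_ly\|_D\le2\|y\|_D$ on $Y_0$.

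The $e_i^*$ separate the points of $Y_0$. Indeed, suppose that all of them vanish at $y$. For $y'$ in the linear span of $(e_i)$ and $l$ large,
$$\|y'\|_D=\|P_l(y'-y)\|_D\le2\|y'-y\|.$$
Letting $y'\to y$ gives $\|y\|_D=0$, so $y=0$.

Define the continuous linear functional $e^*:=\sum_{i\ge0}2^{-i}e_i^*$ on $Y_0$, and put
$$K:=\{y\in Y_0\mid|e_i^*(y)|\le2^{i+1}e^*(y)\ \ \forall i\ge0\},\qquad k^0:=e_0.$$
Then $K$ is a pointed closed convex cone containing $k^0$. For $i\ge1$ we have $e^*(2^{i+1}e_i-e_0)=1$, and therefore $2^{i+1}e_i\in k^0+K$. Now (9) and (12) give $\kappa_\psi(K,\{k^0\})=0$. □

For power gauges we obtain the following statement.

**Corollary 5** *Let $0<p\le1$. Assertion* (ii) *of Theorem 4 holds with sharp points of order $1/p$ if and only if $Y$ is $p$-normable. If $Y$ is not $p$-normable, there are a pointed closed convex cone $K$ and $k^0\in K\setminus\{0\}$ such that every $f$ in a dense $G_\delta$ subset of $C([0,1],Y)$ satisfies*
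$$\liminf_{x\to\bar x}\frac{\operatorname{dist}\big(f(x)+\lambda|x-\bar x|k^0,\ f(\bar x)-K\big)}{|x-\bar x|^{1/p}}=0\qquad\forall\bar x\in[0,1],\ \forall\lambda>0.$$

## 5 The best margin for particular cones

Say that an admissible pair *satisfies the $\psi$-sharp EVP* if every bounded $K$-l.s.c. function from a complete metric space into $Y$ has a $\psi$-sharp point. By Theorem 2 this is equivalent to $\kappa>0$, and when it fails, it fails for the generic continuous curve. We compare $\kappa$ with the simpler quantity
$$\kappa_0:=\inf\Big\{\sum\psi(\|u_i\|)\ \Big|\ \sum u_i\in H+K\Big\},$$
where the sums are finite. Adding the links of a loop shows that $\kappa\ge\kappa_0$.

**Corollary 6** *An admissible pair satisfies the sharp EVP of order $1$ if and only if there is $z^*\in K^+$ with $\inf z^*(H)>0$.*

Proof. Let $\psi(s)=s$. If $\sum u_i\in H+K$, the partial sums followed by a return to $0$ form a loop with the same cost as $(u_i)$. For this gauge shrinking preserves the cost, so $\kappa=\kappa_0$.

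Next, $\kappa_0>0$ means that $\operatorname{conv}(\varepsilon B)$ misses $H+K$ for some $\varepsilon>0$. This convex set has $0$ as an interior point. The separation theorem then gives a continuous linear $z^*$ with $\inf z^*(H+K)>0$, and such a functional belongs to $K^+$. Conversely, if $z^*$ is as in the statement, then $\kappa_0\ge\inf z^*(H)/\sup z^*(B)>0$. □

So in every quasi-Banach setting where the hypotheses on $(K,H)$ in [14, Th. 4] hold but (F3) does not, the generic continuous curve has no Ekeland point with a linear margin.

**Proposition 7** *Assume that $Y$ is a quasi-Banach lattice, $K=Y_+$, and $(K,H)$ is admissible. Then the $\psi$-sharp EVP holds if and only if $\kappa_0>0$.*

Proof. We use the lattice quasi-norm; the $r$-norm property is not needed here. Suppose that $\sum u_i\ge h\in H$. The Riesz decomposition property gives $h=\sum v_i$ with $0\le v_i\le|u_i|$. The partial sums of $(v_i)$ lie in $[0,h]$. Followed by a return to $0$, they form a loop of radius at most $\mu$ whose cost is at most that of $(u_i)$. Shrinking gives $\kappa\le\lceil\mu\rceil\kappa_0$. □

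Let now $Y$ be a rearrangement invariant quasi-Banach function space on $[0,1]$ containing the constants. Put
$$\beta(s):=\sup\Big\{\int_0^1u\ \Big|\ 0\le u\le\mathbf 1,\ \|u\|\le s\Big\}.$$
This function is a gauge. Condition (G2) follows by scaling $u$. For the limit in (G1), note that $0\le u\le\mathbf 1$ and $\int u\ge2a>0$ imply $\|u\|\ge a\|\mathbf 1_{[0,a]}\|>0$.

**Corollary 8** *For such a space $Y$, the pair $(Y_+,\{\mathbf 1\})$ satisfies the $\psi$-sharp EVP if and only if $\beta\le C\psi$ for some constant $C$. Thus $\beta$ is the best gauge.*

Proof. Assume that $\beta\le C\psi$ and $\sum u_i\ge\mathbf 1$. With $v_i$ as in the preceding proof,
$$1=\sum\int v_i\le\sum\beta(\|u_i\|)\le C\sum\psi(\|u_i\|).$$
Hence $\kappa_0\ge1/C$.

Conversely, assume that $\kappa_0>0$. Let $0\le u\le\mathbf 1$ and $I:=\int u>0$. After rearranging, we may take $u$ nonincreasing. Put $n:=\lceil2/I\rceil\le3/I$. The sum of the $n$ rotations of $u$ by the multiples of $1/n$ is pointwise at least
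$$\sum_{i=1}^{n-1}u(i/n)\ge n\int_{1/n}^1u\ge nI-1\ge1.$$
Therefore $\kappa_0\le3\psi(\|u\|)/I$, and so $\beta\le3\psi/\kappa_0$. □

**Remark 4** In $L^p[0,1]$ with $p\le1$ we have $\beta(s)=s^p$ for $s\le1$, in agreement with Remark 2. In weak $L^1$ the quasi-norm is $\sup_tt\,u^*(t)$, where $u^*$ is the nonincreasing rearrangement of $|u|$. There
$$\beta(s)=\int_0^1\min\{1,s/t\}\,dt=s\log(e/s)\qquad(0<s\le1).$$
The best margin in weak $L^1$ is therefore of order $d/\log(e/d)$.

For general cones $\kappa_0$ cannot replace $\kappa$. The bound on the radius of the loops is essential.

**Proposition 9** *Let $\psi(s)=s^p$ with $0<p<1$. There are a quasi-Banach space $Y$ and $k^0\in Y\setminus\{0\}$ such that $\kappa_0=0<\kappa$ for the pair $(\mathbb R_+k^0,\{k^0\})$.*

Proof. Fix $r\in(0,p)$, and put $n_j:=4^j$ and $\alpha_j:=n_j^{-1/p}/j$ for $j\ge1$. Let $Z$ be the $\ell^r$-sum of $\mathbb R$ and the spaces $\ell^r_{n_j}$. Denote by $e$ the unit vector of the summand $\mathbb R$, and by $\mathbf 1_j$ the vector of ones in the $j$-th block. Let $Y$ be the quotient of $Z$ by the closed span of the vectors $e-\alpha_j\mathbf 1_j$, and let $k^0$ be the image of $e$.

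The vector $k^0$ is a sum of $n_j$ vectors of norm at most $\alpha_j$. Their cost is at most $j^{-p}$, so $\kappa_0=0$.

For $x\in\mathbb R^{n_j}$, let $T_j(x)$ be the mean of the coordinates that remain after deleting the largest $n_j/4$ and the smallest $n_j/4$. Suppose $\|x\|_r\le R$. Then at most $n_j/4$ coordinates exceed $b_j:=R(4/n_j)^{1/r}$ in absolute value, so truncating all coordinates at $\pm b_j$ does not change $T_j(x)$. Sorting the coordinates does not increase $\ell^1$-distances. Hence, for $\|x\|_r,\|x'\|_r\le R$,
$$\frac{|T_j(x)-T_j(x')|}{\alpha_j}\le\frac2{n_j\alpha_j}\sum_i\min\{|x_i-x_i'|,2b_j\}\le C_R\,j\,n_j^{(1-p)(1/p-1/r)}\|x-x'\|_r^p.$$
In the last step we used $\min\{a,b\}\le a^pb^{1-p}$ and $\|\cdot\|_p\le\|\cdot\|_r$. The coefficients on the right are summable in $j$. Therefore
$$\varphi(s,(x^j)):=s+\sum_jT_j(x^j)/\alpha_j$$
is well defined and $p$-Hölder on bounded subsets of $Z$.

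Since $T_j(x+a\mathbf 1_j)=T_j(x)+a$, the function $\varphi$ is invariant under translation by multiples of $e-\alpha_j\mathbf 1_j$, and by continuity under translation by their closed span. So it induces a function on $Y$, again denoted by $\varphi$. Lifting a point and an increment to $Z$ shows that this function is $p$-Hölder on bounded sets. It satisfies $\varphi(y+tk^0)=\varphi(y)+t$; in particular $k^0\ne0$.

In a loop of radius and cost at most $1$ we have $\varphi(y_i)\le\varphi(y_{i-1}+u_i)-a_i$. Summing over $i$ gives $1\le C\sum\|u_i\|^p$, with $C$ independent of the loop. Hence $\kappa>0$. □

## 6 Related results in the literature

The theorems of [14] have been complemented and extended by Liu and Ng [12], Qiu [13], and Hamel and Zălinescu [7], among others. Those minimal point theorems weaken the assumptions on boundedness, closedness and completeness, and their minimality assertions are of the qualitative type (1). We know of no earlier determination of the margin in a non-locally convex image space.

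For a function and $H=\{k^0\}$, sharpness of order $1/p$ is, for $x$ near $\bar x$, strict efficiency of that order for the perturbed function, in the sense of Jiménez [8]. The closest result on Ekeland points is [4]. The cone there has interior points, so the functional in Corollary 6 exists and the obstruction found here does not occur.

Kalton [9] proved that an F-space with the Hahn–Banach extension property is locally convex. For $p=1$, and without pointedness, the cone in Corollary 5 can also be obtained from his theorem and Corollary 6: take the half-space defined by a non-extendable functional on a closed subspace. Theorem 4 may be viewed as an analogue of his theorem for other degrees of convexity, with the scalarizations (7) in place of linear functionals. For $p<1$, Proposition 9 shows that separation in the $p$-Banach envelope, which is what $\kappa_0$ measures, does not decide the question. This is why the proof uses the topology defined by loops.

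Other nonlinear effects of the failure of local convexity include nonconstant curves with zero derivative [10], the absence of nonconstant real Lipschitz functions on $L^p$ for $p<1$ (see [1]), and nowhere differentiable Lipschitz curves [2].
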